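\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{Sometimes a Filter Is Enough:\\ Linear Relaying Achieves Capacity on Gaussian Channels with Memory and Weak, Low-Power Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear relaying is usually adopted for its low complexity, at a presumed cost in rate. This work shows that there is no such cost in two families of Gaussian channels with strictly causal full-duplex relays, provided that each relay hears the transmitter less well than the receiver does and that the relay power is below a positive threshold. In the first family, the transmitter modulates a fixed pulse lasting several samples. In an explicit range of powers, the capacity over all codes equals the rate of the rank-1 linear relay studied by Kosut, Effros, and Langberg. The second family consists of networks with any number of relays and finite-impulse-response links. Under a generic nondegeneracy condition, which excludes memoryless networks, time-invariant relay filters achieve capacity. The converse lets the receiver simulate a relay, and thereby turns first-order optimality among linear codes into optimality among all codes.
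\end{abstract}

\section{Introduction}

A relay that only scales and adds what it hears needs no codebook and no decoder. This makes it a natural choice for a device with little power or computation to spare. The price of this simplicity is hard to measure, because the capacity of the Gaussian relay channel is unknown in general. Work on strictly causal linear relaying has therefore concentrated on achievability. El Gamal, Mohseni, and Zahedi~\cite{EMZ} showed that a two-dimensional linear scheme can outperform much more elaborate codes. Kim, Sung, and Lee~\cite{KSL} designed relay filters for channels with intersymbol interference. Kosut, Effros, and Langberg~\cite{KEL} spread one Gaussian symbol over many time instants, so that the relay can reinforce the symbol while it is still being sent. They derived necessary conditions for the best such rank-1 linear code, and solved them in a limit in which they become a differential equation.

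This paper asks whether a relay of this kind can be optimal among \emph{all} codes. The competing codes may use non-Gaussian codebooks, and relays that quantize, decode, or apply any other causal operation with unlimited memory. We show that the answer is yes for weak, low-power relays whose past observations help to predict the transmitted signal. To our knowledge, no strictly causal linear relay that increases the rate was previously known to achieve the capacity of a Gaussian channel with independent noises.

There are two main results, for the two models described in Section~\ref{sec:problem}. The first concerns a transmitter that uses a fixed pulse. If the relay is weaker than the receiver, then the necessary conditions of~\cite{KEL}, together with two scalar inequalities, are sufficient for optimality among all codes. The second concerns networks with intersymbol interference and any number of relays, which may hear one another. If each relay is weaker than the receiver and a nondegeneracy condition holds, then filtering achieves capacity at every sufficiently small relay power. Both are exact statements on an interval of powers. They are presented in Section~\ref{sec:main} and proved through a sequence of lemmas in Sections~\ref{sec:transform} and~\ref{sec:capacity}.

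\section{Problem Description}\label{sec:problem}

\emph{Notation:} Rates are in nats, and $\KL$ is relative entropy. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $x^+=\max\{x,0\}$. The set of strictly lower triangular $k\times k$ matrices is $\calL^k$. An upper triangular matrix may have a nonzero diagonal. A map is \emph{strictly causal} if its output at each time depends only on its inputs at earlier times. A real sequence $x[l]$ is identified with $x(\omega)=\sum_l x[l]e^{-\mathrm{i}l\omega}$. Then $x^*$ is the complex conjugate, $\langle x\rangle$ is the average over $\omega$, and $[x]_+$ retains the terms with $l\ge1$.

All noises below are independent, white, and standard Gaussian. A code consists of an encoder for a uniform message, an arbitrary strictly causal map at each relay, and a decoder. Energy constraints hold in expectation, so the converses also apply to worst-case constraints. Capacity is the supremum of the rates achievable with vanishing error probability.

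\emph{The pulse model.} The channel is that of~\cite{KEL}: for gains $a,b>0$,
\begin{equation}
Y_{ri}=aX_i+Z_{ri},\qquad Y_i=X_i+bX_{ri}+Z_i .
\end{equation}
A unit vector $s\in\bbR^k$, the pulse, is fixed. A codeword has the form $(\theta_1s,\ldots,\theta_ns)$, where $\theta^n\in\bbR^n$ is an arbitrary function of the message. This is pulse-amplitude modulation sampled $k$ times per symbol. The relay is not tied to the pulse, and each of its $nk$ outputs may depend on all earlier samples. Let $C_s(P,P_r)$ be the capacity per pulse with energies $P$ and $P_r$ per pulse at the transmitter and the relay. Let $C_s(E)$ be the capacity when only their sum is limited, to $E$.

\emph{The network model.} There are $m$ relays. With $*$ denoting convolution,
\begin{equation}
Y_{rj}=a_j*X+\sum_{i=1}^m f_{ji}*X_{ri}+Z_{rj},\qquad
Y=s*X+\sum_{j=1}^m b_j*X_{rj}+Z,
\end{equation}
where the subscripts now index relays. The impulse responses $s,a_j,b_j,f_{ji}$ are real and supported on $\{0,\ldots,\ell\}$. We regard $a$ as a column, $b$ as a row, and $f$ as a matrix. Let $C(P,P_r)$ be the capacity with transmitter power $P$ and total relay power $P_r$.

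In a \emph{filter-and-forward} code, the input is Gaussian with a continuous spectrum $\sigma$, and relay $j$ applies a strictly causal filter $d_j$. We require the filters and the closed-loop response $\bar d=(I-\diag(d)f)^{-1}\diag(d)$ to be causal and absolutely summable. Standard coding for stationary Gaussian channels (see~\cite{KSL} for one relay) gives the rate and powers
\begin{equation}\label{eq:ff}
R=\Big\langle\frac12\ln\Big(1+\frac{|s+b\bar da|^2}{1+\|b\bar d\|^2}\,\sigma\Big)\Big\rangle,\qquad
P=\langle\sigma\rangle,\qquad
P_r=\big\langle\sigma\|\bar da\|^2+\|\bar d\|_F^2\big\rangle .
\end{equation}

\subsection{Prior Bounds}

The classical bounds are the decode-forward and compress-forward rates and the cut-set bound~\cite{CEG}. They were evaluated for channels with memory in~\cite{CM}. Applied to whole pulses with $a<1$, neither scheme makes good use of a low-power relay. Partial decode-forward gains nothing, since the relay's channel is degraded with respect to the direct one. Compress-forward uses independent inputs, so its rate is at most
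\[
I(X;Y|X_r)+I(X_r;Y|X)\le\tfrac12\ln(1+P)+\tfrac12b^2P_r .
\]
The linear codes below gain an amount of order $\sqrt{P_r}$.

Linear relays are optimized in~\cite{EMZ,KSL,KEL,AJC}, without a matching converse for general codes. The closest capacity result is due to El Gamal, Hassanpour, and Mammen~\cite{EHM}. They showed that amplify-forward is optimal for a relay with \emph{no delay} and enough power to meet the cut-set bound.

Converses that improve on the cut-set bound appear in~\cite{WBO,LO,EGN}. Our proof borrows two ideas. Liu and \"Ozg\"ur~\cite{LO} apply the relay's function to a noisy version of the receiver's observation in order to build a test distribution. The output of a good code is close in relative entropy to the optimal output distribution~\cite{SV}, a fact that Polyanskiy and Wu~\cite{PW} used in a converse for interference channels.

\section{Main Results}\label{sec:main}

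In the pulse model, a rank-1 linear code draws the symbols $\theta_i$ from $\calN(0,P)$, and the relay applies a matrix $D\in\calL^k$ within each pulse. Following~\cite{KEL}, define
\begin{equation}
u=Ds,\qquad z=(I+b^2DD^T)^{-1}(s+abu),\qquad r=abs-b^2D^Tz .
\end{equation}
Also let
\begin{equation}
\gamma=(s+abu)^Tz,\qquad Q=a^2P\|u\|^2+\|D\|_F^2,\qquad w=\frac{P}{1+\gamma P}.
\end{equation}
This code has rate $\frac12\ln(1+\gamma P)$ and relay energy $Q$. Since $\partial\gamma/\partial D_{ij}=2z_ir_j$, the function $\ln(1+\gamma P)-\lambda Q$ is stationary in $D$ exactly when
\begin{equation}\label{eq:kkt}
\lambda\,(D_{ij}+a^2Pu_is_j)=w\,z_ir_j,\qquad j<i .
\end{equation}
Up to normalization, these are the conditions of~\cite[Lemma~2]{KEL}. A relay satisfying them with $\lambda>0$ needs to store only the two running sums $\sum_{j<i}s_jY_{rj}$ and $\sum_{j<i}r_jY_{rj}$. Finally, define $\eta\ge0$ by
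\begin{equation}\label{eq:eta}
\eta^2=\sum_{i=1}^k s_i^2\Big(P-\frac{P}{1+a^2P\sum_{j<i}s_j^2}\Big).
\end{equation}
For $P>0$, it is positive whenever $s$ has at least two nonzero entries.

\begin{theorem}\label{thm:pulse}
Consider the pulse model with $a<1$ and any pulse $s$. Let $P,P_r,E>0$.
\begin{enumerate}
\item If $D\in\calL^k$ has $\gamma\ge1$ and satisfies \eqref{eq:kkt} with
\begin{equation}\label{eq:price}
\lambda\ge\frac{2b^2}{1-a^2},
\end{equation}
then $C_s(P,Q)=\frac12\ln(1+\gamma P)$.
\item If $b\sqrt{P_r}\le\dfrac{(1-a^2)\eta}{4(1+2P)}$, then
\begin{equation}\label{eq:cap1}
C_s(P,P_r)=\max_{D\in\calL^k:\;Q\le P_r}\tfrac12\ln(1+\gamma P).
\end{equation}
\item If $b^2(1+E)\le\frac38(1-a^2)$, then
\begin{equation}\label{eq:cap2}
C_s(E)=\max_{P\ge0,\;D\in\calL^k:\;P+Q\le E}\tfrac12\ln(1+\gamma P).
\end{equation}
\end{enumerate}
\end{theorem}

Part 3 says that, for the given pulse and total energy, no code has a smaller energy-per-bit than the best rank-1 linear code. Its hypothesis does not involve $k$ or $s$, so it holds however finely the pulse is sampled. If $s$ has at least two nonzero entries, then $D=0$ violates \eqref{eq:kkt}, and the relay strictly increases capacity.

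The next proposition, proved in Appendix~\ref{app:sharp}, shows that the threshold $a=1$ is sharp and that some limit on the relay power is needed.

\begin{proposition}\label{prop:sharp}
Fix $s$ and $P,b>0$. Then $C_s(P,P_r)$ is strictly larger than the right side of \eqref{eq:cap1} in each of the following cases: (i) $a>1$ and $P_r>0$ is sufficiently small; (ii) $a>0$, $s_k\ne0$, and $P_r$ is sufficiently large.
\end{proposition}

For the network model, assume that $s(\omega)$ never vanishes. Let $\sigma_0=(1/\mu_0-1/|s|^2)^+$, with $\langle\sigma_0\rangle=P$, be the water-filling spectrum of the direct link. Let $\phi_j$ be the causal, causally invertible spectral factor with $|\phi_j|^2=1+|a_j|^2\sigma_0$. Define $\rho_j$ and $\beta\ge0$ by
\begin{equation}
\rho_j=\frac{a_j^*b_j^*\,s\,\sigma_0}{1+|s|^2\sigma_0},\qquad
\beta^2=\sum_{j=1}^m\Big\langle\big|[\rho_j/\phi_j^*]_+\big|^2\Big\rangle .
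\end{equation}

\begin{theorem}\label{thm:net}
Consider the network model with $P>0$. Assume that $|a_j(\omega)|<|s(\omega)|$ for every $j$ and $\omega$, and that $\beta>0$. Then there is $P_0>0$ such that, for all $P_r\le P_0$, the capacity $C(P,P_r)$ is the maximum of the filter-and-forward rate \eqref{eq:ff} under the two power constraints. Moreover,
\begin{equation}\label{eq:sqrt}
C(P,P_r)=C(P,0)+\beta\sqrt{P_r}+O(P_r)\qquad\text{as }P_r\to0 .
\end{equation}
\end{theorem}

The relays need only be weaker than the receiver one at a time. Together they may hear far better, and the links between them are arbitrary.

The condition $\beta>0$ says that $[\rho_j]_+\ne0$ for some $j$, and it is generic. It holds whenever $|s|$ is not constant and, for some $j$, the Laurent polynomials $|s|^2$ and $|a_jb_j|^2$ in $\zeta=e^{-\mathrm{i}\omega}$ have no common zero. Indeed, if $\sigma_0$ vanishes on an interval, then so does the nonzero function $\rho_j$, and $[\rho_j]_+\neq0$ by the F.~and M.~Riesz theorem. Otherwise $\rho_j=(a_j^*b_j^*/s^*)(1-\mu_0/|s|^2)$ is rational with a pole in $|\zeta|>1$, and again $[\rho_j]_+\ne0$.

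The scope of these results is limited in two ways. We do not claim that the power ranges are the largest possible, and we do not compute $P_0$. Also, the gain from linear relaying here relies on memory, supplied by the pulse or by the links. For the memoryless channel with an unrestricted transmitter, $\eta=\beta=0$. The theorems do not determine its minimum energy-per-bit in the regime where the bound of~\cite{KEL} improves on direct transmission.

\section{Transforming the Converse Problem}\label{sec:transform}

Over a finite block, both models take the form
\begin{equation}
Y_r=AX+FX_r+Z_r,\qquad Y=SX+BX_r+Z .
\end{equation}
Here $X_r,Y_r,Z_r$ stack one block per relay, and $F$ has lower triangular blocks. The input $X$ is independent of the noises, and $X,X_r$ have finite second moments. In the pulse model, $X=\theta^n$, $S=I_n\otimes s$, $A=aS$, $B=bI$, and $F=0$.

We compare an arbitrary code with a linear \emph{reference code}. The reference code has $X\sim\calN(0,\Sigma)$ and $X_r=DY_r$, where $D$ is block diagonal with strictly lower triangular blocks. We write $\bbE_0$ for expectation under the reference code. Since $DF$ is nilpotent, we may define
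\begin{gather}
\Theta=(I-DF)^{-1},\qquad \bar D=\Theta D,\qquad H=S+B\bar DA,\\
K_N=I+B\bar D\bar D^TB^T,\qquad K_Y=K_N+H\Sigma H^T,\qquad \Omega=K_N^{-1}-K_Y^{-1}\succeq0 .
\end{gather}
For the arbitrary code, let $V=X_r-DY_r$. Its $j$th block $V_j$ is a strictly causal function of $Y_{rj}$, and $V$ as a whole is a function of $(X,Z_r)$. With $U=AX+Z_r$ and $N=Z+B\bar DZ_r$, we have
\begin{equation}\label{eq:signals}
X_r=\bar DU+\Theta V,\qquad Y_r=(I-FD)^{-1}(U+FV),\qquad Y=HX+N+B\Theta V .
\end{equation}
For $\mu,\lambda\ge0$, define the Lagrangian
\begin{equation}
L=2I(X;Y)-\mu\,\bbE\|X\|^2-\lambda\,\bbE\|X_r\|^2,
\end{equation}
and let $L_0$ be its value for the reference code. Finally, set
\begin{align}
\Psi&=H^TK_Y^{-1}H-\mu I-\lambda A^T\bar D^T\bar DA,\label{eq:Psi}\\
e&=\Theta^T\big[B^T(K_Y^{-1}HX-\Omega B\bar DZ_r)-\lambda\bar DU\big],\label{eq:e}\\
G&=\bbE_0[eY_r^T]=\Theta^T\big[B^T(K_Y^{-1}H\Sigma A^T-\Omega B\bar D)-\lambda\bar D(I+A\Sigma A^T)\big](I-FD)^{-T},\label{eq:G}\\
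\calD&=\KL\big(P_Y\,\|\,\calN(0,K_Y)\big).
\end{align}
The following lemma is proved in Appendix~\ref{app:expand}.

\begin{lemma}\label{lem:expand}
Every code satisfies
\begin{equation}
L\le L_0+\tr\big(\Psi(\bbE[XX^T]-\Sigma)\big)+2\bbE[V^Te]-2\calD+\bbE\|B\Theta V\|^2-\lambda\bbE\|\Theta V\|^2 .
\end{equation}
\end{lemma}

The first-order conditions for optimality among linear codes are
\begin{equation}\label{eq:first}
\Psi\preceq0,\qquad\Psi\Sigma=0,\qquad\text{each diagonal block $G_{jj}$ is upper triangular.}
\end{equation}
The first two make the trace term nonpositive. If $X$ were Gaussian with covariance $\Sigma$, the third would make each entry of $e_j$ independent of the past of $Y_{rj}$, and $\bbE[V^Te]$ would vanish. The difficulty is that a non-Gaussian codebook can make $e_j$ predictable by a nonlinear relay.

We resolve this by showing that any such predictability is visible at the receiver, where it is paid for by $\calD$. A receiver that hears better than relay $j$ can manufacture a copy of that relay's observation and run the relay's map on it. It then has enough signal left over to check the resulting prediction.

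To state this precisely, let $J=H^TK_N^{-1}H$. Fix $j$, and let $\Pi$ be the $j$th block row of $(I-FD)^{-1}$, so that $Y_{rj}=\Pi(U+FV)$. Suppose that a matrix $\hat A$ satisfies
\begin{equation}\label{eq:weak}
\Pi\hat A=\Pi A,\qquad \hat J:=J-\hat A^T\hat A\succ0 .
\end{equation}
For a single relay with $F=0$, this means $\hat A=A$. Let $T=J^{-1}H^TK_N^{-1}$, so that $TH=I$ and $TN\sim\calN(0,J^{-1})$. Let $\xi\sim\calN(0,K_\xi)$ be independent of everything else, where $K_\xi=I-\hat AJ^{-1}\hat A^T\succ0$. Then
\begin{equation}
\tilde Z=\hat ATN+\xi
\end{equation}
is standard Gaussian and independent of $X$. Let $\tilde V$ be the value that $V$ takes when $Z_r$ is replaced by $\tilde Z$, and define
\begin{equation}
\Delta=TB\Theta V,\qquad \chi=F\tilde V-\hat A\Delta .
\end{equation}
The next lemma, proved in Appendix~\ref{app:sim}, is the main step.

\begin{lemma}\label{lem:sim}
Assume \eqref{eq:weak}. Let $\hat e=MX+M'(\hat AX+Z_r)$, where the matrices $M,M'$ are such that $\bbE_0[\hat e\,(\Pi U)^T]$ is upper triangular. Let $\Gamma=\bbE_0[\hat e\hat e^T]+M\hat J^{-1}M^T$. Then every code satisfies
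\begin{equation}\label{eq:sim}
2\bbE[V_j^T\hat e]\le2\calD+\bbE\Big[V_j^T\Gamma V_j+\chi^TK_\xi^{-1}\chi-2V_j^TM'FV-2\tilde V_j^TM\big(\Delta-\hat J^{-1}\hat A^T\chi\big)\Big].
\end{equation}
\end{lemma}

The bracket in \eqref{eq:sim} is a quadratic form in $(V,\tilde V)$, and $\tilde V$ has the same distribution as $V$. There is no additive term that grows with the blocklength. Hence the term $-\lambda\bbE\|\Theta V\|^2$ in Lemma~\ref{lem:expand} can absorb the bracket once relay energy is expensive enough.

\section{From Optimality Conditions to Capacity}\label{sec:capacity}

For the pulse model we need two lemmas, both proved in Appendix~\ref{app:pulse}. In both, $a<1$ and $P>0$, and $D\in\calL^k$ has $\gamma\ge1$ and satisfies \eqref{eq:kkt} for some $\lambda\ge0$. We set
\begin{equation}\label{eq:mu}
\mu=\frac{\gamma}{1+\gamma P}-\lambda a^2\|u\|^2 .
\end{equation}

\begin{lemma}\label{lem:mult}
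We have $\mu\ge\frac{3}{4(1+P)}$. If $Q\le P_r$ and $P_r>0$, then also
\begin{equation}
\frac{\lambda}{b^2}\ge\frac{\eta}{(1+2P)\,b\sqrt{P_r}}-2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:pulse}
If \eqref{eq:price} holds, then every code with $n$ pulses satisfies
\begin{equation}\label{eq:pulseconv}
2I(X;Y)\le n\ln(1+\gamma P)+\mu\big(\bbE\|X\|^2-nP\big)+\lambda\big(\bbE\|X_r\|^2-nQ\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:pulse}]
A rank-1 linear relay creates a memoryless Gaussian channel with signal-to-noise ratio $\gamma P$, which gives achievability in all three parts. The converse in part 1 follows from \eqref{eq:pulseconv} and Fano's inequality, because $\mu,\lambda>0$.

For part 2, let $D$ attain the maximum in \eqref{eq:cap1}. Comparison with $D=0$ gives $\gamma\ge1$. The constraint is convex and strictly feasible, so \eqref{eq:kkt} holds with some $\lambda\ge0$ such that $\lambda(Q-P_r)=0$. Lemma~\ref{lem:mult} gives
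\[
\frac{\lambda}{b^2}\ge\frac4{1-a^2}-2\ge\frac2{1-a^2}.
\]
Hence $Q=P_r$, and part 1 applies.

For part 3, let $(P,D)$ attain the maximum in \eqref{eq:cap2}. Comparison with $(E,0)$ gives $\gamma P\ge E\ge P$, so $P>0$ and $\gamma\ge1$. The constraint function has positive derivative in $P$, so there is a Lagrange multiplier $\lambda\ge0$. Stationarity in $D$ is \eqref{eq:kkt}, and stationarity in $P$ says that $\lambda=\mu$. By Lemma~\ref{lem:mult},
\[
\lambda\ge\frac{3}{4(1+E)}\ge\frac{2b^2}{1-a^2}.
\]
Hence $P+Q=E$, and \eqref{eq:pulseconv} with $\mu=\lambda$ gives the converse.
\end{IEEEproof}

For the network model, the reference code is time-invariant. In \eqref{eq:Psi} and \eqref{eq:G}, replace $S,A,B,F,D,\Sigma$ by $s,a,b,f,\diag(d),\sigma$, and transposes by conjugate transposes. Write $\psi(\omega)$ for the resulting value of $\Psi$, and $g_j(\omega)$ for the $j$th diagonal entry of $G$. The next lemma, proved in Appendix~\ref{app:filters}, solves the frequency-domain form of \eqref{eq:first}.

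\begin{lemma}\label{lem:filters}
Assume the hypotheses of Theorem~\ref{thm:net}. For all sufficiently small $\eps>0$, with $\lambda=1/\eps$, there are $\mu>0$ and a filter-and-forward code $(\sigma,d)$ such that
\begin{equation}
\langle\sigma\rangle=P,\qquad\psi\le0,\qquad\psi\sigma=0,\qquad[g_j]_+=0\quad\text{for all }j .
\end{equation}
The Fourier coefficients of $\sigma$, $g_j$ and $d_j/\eps$ have absolute sums that are bounded uniformly in $\eps$. The relay power $P_r(\eps)$ of this code is continuous in $\eps$ and equals $\eps^2(\beta^2+O(\eps))$. Its rate $R(\eps)$ tends to $C(P,0)$ as $\eps\to0$.
\end{lemma}

The last lemma, proved in Appendix~\ref{app:net}, applies Lemmas~\ref{lem:expand} and~\ref{lem:sim} to this reference code.

\begin{lemma}\label{lem:net}
Under the same hypotheses, for all sufficiently small $\eps>0$ and every $P_r\ge0$,
\begin{equation}\label{eq:support}
C(P,P_r)\le R(\eps)+\frac{P_r-P_r(\eps)}{2\eps}.
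\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:net}]
Since $\beta>0$, the values $P_r(\eps)$ cover an interval $(0,P_0]$. At $P_r=P_r(\eps)$, the bound \eqref{eq:support} equals the achievable rate $R(\eps)$. This proves the first claim. The same bound shows that $C(P,\cdot)$ is concave on this interval, with supergradient
\[
\frac1{2\eps}=\frac{\beta}{2\sqrt{P_r}}+O(1).
\]
Integrating from $0$ gives \eqref{eq:sqrt}.
\end{IEEEproof}

\appendices

\section{Proof of Lemma~\ref{lem:expand}}\label{app:expand}

Let $W=B\Theta V$, which is a function of $(X,Z_r)$. We have
\[
I(X;Y)=\bbE\KL\big(P_{Y|X}\|\calN(0,K_Y)\big)-\calD .
\]
Inserting the density of $\calN(HX,K_N)$ gives
\begin{equation}\label{eq:A1}
2I(X;Y)=2\bbE\KL\big(P_{Y|X}\|\calN(HX,K_N)\big)+\ln\frac{\det K_Y}{\det K_N}
+\bbE\big[Y^TK_Y^{-1}Y-(N+W)^TK_N^{-1}(N+W)\big]-2\calD .
\end{equation}
Given $X$, the two laws in the first term are mixtures over $Z_r$ of $\calN(HX+B\bar DZ_r+W,I)$ and $\calN(HX+B\bar DZ_r,I)$. By convexity, that term is at most $\bbE\|W\|^2$.

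Substitute $Y=HX+N+W$ in the third term. Since $Z$ is independent of $W$, this term equals
\begin{equation}
\tr\big(H^TK_Y^{-1}H(\bbE[XX^T]-\Sigma)\big)+2\bbE\big[W^T(K_Y^{-1}HX-\Omega B\bar DZ_r)\big]-\bbE[W^T\Omega W].
\end{equation}
We drop the last summand, which is nonpositive. By \eqref{eq:signals},
\begin{equation}
\bbE\|X_r\|^2=\bbE_0\|X_r\|^2+\tr\big(A^T\bar D^T\bar DA(\bbE[XX^T]-\Sigma)\big)+2\bbE[V^T\Theta^T\bar DU]+\bbE\|\Theta V\|^2 .
\end{equation}
For the reference code, $2I(X;Y)=\ln(\det K_Y/\det K_N)$. Collecting terms proves the lemma.

\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

\emph{Step 1: an exponential identity.} Let $(p,y)$ be jointly Gaussian with mean zero. Assume that $y$ has a nonsingular covariance, that $\bbE[pp^T]=\Gamma$, and that $\bbE[py^T]$ is upper triangular. We claim that every strictly causal map $v$ satisfies
\begin{equation}\label{eq:mart}
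\bbE\exp\big(v(y)^Tp-\tfrac12v(y)^T\Gamma v(y)\big)=1 .
\end{equation}
Write $y=\Lambda\nu$ with $\Lambda$ lower triangular and $\nu$ standard Gaussian. Then $p=K\nu+p'$, where $K=\bbE[py^T]\Lambda^{-T}$ is upper triangular and $p'$ is independent of $\nu$ with covariance $\Gamma-KK^T$. Integrating over $p'$ leaves $\bbE\exp(c^T\nu-\frac12\|c\|^2)$, where $c=K^Tv(y)$. Each $c_i$ depends only on $\nu_1,\ldots,\nu_{i-1}$. Integrating over the entries of $\nu$ from last to first proves \eqref{eq:mart}.

\emph{Step 2: the test function.} Let $v$ be the strictly causal map with $V_j=v(Y_{rj})$. For vectors $y$ and $x$, define
\begin{equation}
\tilde U=\hat ATy+x,\qquad \tilde X=Ty-\hat J^{-1}\hat A^Tx,
\end{equation}
and
\begin{equation}
\Phi(y,x)=v(\Pi\tilde U)^T(M\tilde X+M'\tilde U)-\tfrac12v(\Pi\tilde U)^T\,\Gamma\,v(\Pi\tilde U).
\end{equation}
Let $\tilde N=TN-\hat J^{-1}\hat A^T\xi$. From $\hat A^TK_\xi=\hat JJ^{-1}\hat A^T$ we obtain
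\begin{equation}
\bbE[\tilde N\tilde Z^T]=J^{-1}\hat A^T-\hat J^{-1}\hat A^TK_\xi=0,\qquad
\bbE[\tilde N\tilde N^T]=J^{-1}+J^{-1}\hat A^T\hat A\hat J^{-1}=\hat J^{-1}.
\end{equation}
Thus $X$, $\tilde Z$ and $\tilde N$ are independent, whatever the distribution of $X$.

Under the reference code, $Y=HX+N\sim\calN(0,K_Y)$. At $(y,x)=(Y,\xi)$ we then have $\tilde U=\hat AX+\tilde Z$ and $\tilde X=X+\tilde N$. Hence $M\tilde X+M'\tilde U$ has covariance $\Gamma$. Its cross-covariance with $\Pi\tilde U$ is $\bbE_0[\hat e(\Pi U)^T]$, which is upper triangular. The covariance of $\Pi\tilde U$ is nonsingular because $\Pi$ has full row rank. By \eqref{eq:mart}, $e^\Phi$ has mean $1$ under $\calN(0,K_Y)\times\calN(0,K_\xi)$.

\emph{Step 3: a change of measure.} Under the actual code, we evaluate $\Phi$ at $(Y,\xi+\chi)$. Condition on $(X,Z,Z_r)$, which fixes $Y$ and $\Delta$. Then $\chi$ is a strictly causal function of $\xi$. Therefore $\xi\mapsto\xi+\chi$ is a bijection that preserves Lebesgue measure. The conditional law of $\xi+\chi$ thus has relative entropy
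\begin{equation}
\bbE\big[\chi^TK_\xi^{-1}\xi+\tfrac12\chi^TK_\xi^{-1}\chi\,\big|\,X,Z,Z_r\big]
\end{equation}
with respect to $\calN(0,K_\xi)$. Each entry of $K_\xi^{-1}\xi$ has mean zero and is independent of all the other entries of $\xi$. The corresponding entry of $\chi$ depends only on those other entries, so the first summand has mean zero. By the chain rule and convexity,
\begin{equation}
\KL\big(P_{Y,\xi+\chi}\,\|\,\calN(0,K_Y)\times\calN(0,K_\xi)\big)\le\calD+\tfrac12\bbE[\chi^TK_\xi^{-1}\chi].
\end{equation}
The Donsker--Varadhan inequality states that $\bbE_P\Phi\le\KL(P\|P')+\ln\bbE_{P'}e^\Phi$ for probability measures $P,P'$. With Step 2, it gives
\begin{equation}\label{eq:DV}
\bbE\,\Phi(Y,\xi+\chi)\le\calD+\tfrac12\bbE[\chi^TK_\xi^{-1}\chi].
\end{equation}

\emph{Step 4: evaluation.} By \eqref{eq:signals}, $TY=X+TN+\Delta$. So at $(Y,\xi+\chi)$,
\begin{equation}
\tilde U=\hat AX+\tilde Z+F\tilde V,\qquad \tilde X=X+\tilde N+\Delta-\hat J^{-1}\hat A^T\chi .
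\end{equation}
Since $\Pi\hat A=\Pi A$, the vector $\Pi\tilde U$ is exactly what relay $j$ observes when the relay noise is $\tilde Z$. Hence $v(\Pi\tilde U)=\tilde V_j$. The triple $(X,\tilde Z,\tilde V)$ has the same law as $(X,Z_r,V)$ and is independent of $\tilde N$. Therefore
\begin{equation}
\bbE\,\Phi(Y,\xi+\chi)=\bbE\Big[V_j^T\hat e+V_j^TM'FV+\tilde V_j^TM\big(\Delta-\hat J^{-1}\hat A^T\chi\big)-\tfrac12V_j^T\Gamma V_j\Big].
\end{equation}
Combining this with \eqref{eq:DV} proves the lemma.

\section{Proofs of Lemmas~\ref{lem:mult} and~\ref{lem:pulse}}\label{app:pulse}

Replacing $X_r,D,P_r,\lambda$ by $bX_r,bD,b^2P_r,\lambda/b^2$, we may assume that $b=1$. Let $v=D^Tz$. The definitions give
\begin{equation}
r=as-v,\qquad z=s+Dr,\qquad \gamma=\|z\|^2+\|v\|^2=s^Tz+as^Tv .
\end{equation}
By Cauchy--Schwarz, $\gamma\le1+a^2\le2$. With $K=I+a^2Pss^T$, condition \eqref{eq:kkt} says that $wzr^T-\lambda DK$ is upper triangular. Hence
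\begin{equation}\label{eq:pair}
w\,z^TD'r=\lambda\tr(DKD'^T)\qquad\text{for all }D'\in\calL^k .
\end{equation}
Taking $D'=D$ gives
\begin{equation}\label{eq:energy}
\lambda Q=w\,(as^Tv-\|v\|^2).
\end{equation}
Thus $\|v\|^2\le as^Tv$. This implies $0\le s^Tv\le\|v\|\le a$ and $\|r\|\le a$.

\emph{Proof of Lemma~\ref{lem:mult}.} By \eqref{eq:energy}, $\lambda a^2P\|u\|^2\le\lambda Q\le wa^2/4$. Since $\gamma\ge1>a^2$,
\begin{equation}
\mu\ge\frac{\gamma-a^2/4}{1+\gamma P}\ge\frac{3\gamma}{4(1+\gamma P)}\ge\frac3{4(1+P)} .
\end{equation}
For the second claim we may assume that $\eta>0$. Consider one pulse with $\theta\sim\calN(0,P)$, and define $D'\in\calL^k$ by $(D'Y_r)_i=s_i\bbE[\theta|Y_r^{i-1}]$. By \eqref{eq:eta},
\[
\tr(D'KD'^T)=aP\,s^TD's=\eta^2 .
\]
In particular $\|D'\|\le\eta$. Also $\|D\|\le\sqrt{P_r}$, so $\|v\|\le\sqrt{\gamma P_r}$. Therefore
\begin{equation}
z^TD'r=as^TD's-s^TD'v+(Dr)^TD'r\ge\frac{\eta^2}{P}-\eta\sqrt{P_r}\,(\sqrt\gamma+a^2).
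\end{equation}
By Cauchy--Schwarz, the right side of \eqref{eq:pair} is at most $\lambda\eta\sqrt{P_r}$. The claim follows because $w/P\ge1/(1+2P)$ and $w(\sqrt\gamma+a^2)\le(\sqrt\gamma+a^2)/\gamma\le2$.

\emph{Proof of Lemma~\ref{lem:pulse}.} Use the reference code with $\Sigma=PI_n$ and relay matrix $I_n\otimes D$. All the matrices of Section~\ref{sec:transform} then have one diagonal block per pulse, and we describe a single block. We have
\[
J=\gamma,\qquad K_Y^{-1}H=\frac{z}{1+\gamma P},\qquad \Omega=wzz^T .
\]
So $\Psi=0$ by \eqref{eq:mu}, and $G=wzr^T-\lambda DK$ is upper triangular. Moreover, $e=z\,\Xi-\lambda DY_r$, where
\begin{equation}
\Xi=\frac{\theta}{1+\gamma P}-wv^TZ_r=\tau\theta-wv^TY_r,\qquad \tau=\frac{1+aP\,s^Tv}{1+\gamma P}.
\end{equation}
Note that
\[
0<\tau\le\bar\tau:=\frac{1+a^2P}{1+\gamma P}=1-(\gamma-a^2)w\le1 .
\]
We apply Lemma~\ref{lem:sim} with $\hat A=A$ and $\hat e=e$, so that $M=\tau z$ and $\hat J=\gamma-a^2>0$. Let $y\in\bbR^n$ list the inner products of $z$ with the $n$ pulses of $V$, and define $\tilde y$ from $\tilde V$ in the same way. Then $\Delta=y/\gamma$, $\chi=-A\Delta$, and $\|y\|^2\le\gamma\|V\|^2$. Since $F=0$, three terms of the bracket in \eqref{eq:sim} remain.

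For the first term, note that under the reference code $e_i$ is uncorrelated with $(DY_r)_i$. Hence $\bbE_0e_i^2\le z_i^2\,\bbE_0\Xi^2$. Also
\[
\bbE_0\Xi^2=\frac{P+P^2\|v\|^2}{(1+\gamma P)^2}\le w\bar\tau .
\]
Bounding the norm of a block of $\Gamma$ by its trace gives
\begin{equation}\label{eq:t1}
\|\Gamma\|\le\gamma\Big(w\bar\tau+\frac{\bar\tau^2}{\gamma-a^2}\Big)=\frac{\gamma\bar\tau}{\gamma-a^2}=\frac{\gamma}{\gamma-a^2}-\gamma w .
\end{equation}

For the second term, $K_\xi=I-a^2ss^T/\gamma$, so
\begin{equation}\label{eq:t2}
\chi^TK_\xi^{-1}\chi=\frac{a^2\|y\|^2}{\gamma(\gamma-a^2)}\le\frac{a^2}{\gamma-a^2}\|V\|^2 .
\end{equation}

The last term equals $-2\tau\,\tilde y^Ty/(\gamma-a^2)$. We use Gebelein's inequality~\cite[Ch.~10]{Janson}: if two jointly Gaussian standard vectors have a cross-covariance of norm $\kappa$, then square-integrable functions of them have correlation at most $\kappa$ in absolute value. The cross-covariance of $\tilde Z$ and $Z_r$ has blocks $asv^T/\gamma$, so $\kappa=a\|v\|/\gamma$. By \eqref{eq:energy},
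\[
\|v\|^2\le\gamma Q\le\gamma wa\|v\|/\lambda ,
\]
so $\kappa\le a^2w/\lambda$. Given $X$, the entries $\tilde y_i$ and $y_i$ are the same function of $\tilde Z$ and of $Z_r$, respectively. They have equal conditional means, and hence $\bbE[\tilde y^Ty]\ge-\kappa\bbE\|y\|^2$. Using \eqref{eq:price},
\begin{equation}\label{eq:t3}
-\frac{2\tau\,\bbE[\tilde y^Ty]}{\gamma-a^2}\le\frac{2a^2\gamma w}{\lambda(1-a^2)}\bbE\|V\|^2\le\gamma w\,\bbE\|V\|^2 .
\end{equation}

Substituting \eqref{eq:t1}--\eqref{eq:t3} into Lemmas~\ref{lem:sim} and~\ref{lem:expand} gives
\begin{equation}
L-L_0\le\Big(1+\frac{\gamma+a^2}{\gamma-a^2}-\lambda\Big)\bbE\|V\|^2\le\Big(\frac2{1-a^2}-\lambda\Big)\bbE\|V\|^2\le0,
\end{equation}
which is \eqref{eq:pulseconv}.

\section{Proof of Lemma~\ref{lem:filters}}\label{app:filters}

Let $\calH$ be the Sobolev space of periodic functions with real Fourier coefficients and $\|x\|_\calH^2=\sum_l(1+l^2)x[l]^2<\infty$. Write $\|x\|_2^2=\langle|x|^2\rangle$. We use the following standard facts. The norm of $\calH$ dominates a constant multiple of $\sum_l|x[l]|$. Multiplication is continuous on $\calH$. Composition with a smooth function is Lipschitz on bounded sets of functions whose values stay in a compact part of its domain. Finally, $x\mapsto x^+$ is continuous on the real-valued elements of $\calH$.

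In particular, $\sigma_0\in\calH$. Also $\phi_j=\exp(\frac12\langle x\rangle+[x]_+)$ with $x=\ln(1+|a_j|^2\sigma_0)$, so $\phi_j^{\pm1}\in\calH$. Hence the Wiener--Hopf operator
\begin{equation}
\calW_jx=\phi_j^{-1}[x/\phi_j^*]_+
\end{equation}
is bounded in both norms, and its values are strictly causal. We have $\calW_jx=0$ if and only if $[x]_+=0$. For strictly causal $x$, we have $\calW_j(|\phi_j|^2x)=x$. Put $q_j^0=\calW_j\rho_j$. Let $\calB$ be the set of strictly causal $q=(q_1,\ldots,q_m)$ with $\|q_j-q_j^0\|_\calH\le1$ for all $j$. This set is complete in the norm $\|\cdot\|_2$.

For $q\in\calB$ and small $\eps\ge0$, set $d=\eps q$. Then $\bar d=\eps\bar q$, where $\bar q=(I-\eps\diag(q)f)^{-1}\diag(q)$. The Neumann series shows that $\bar q$ is causal and bounded in $\calH$. Define
\begin{equation}\label{eq:wf}
\gamma=\frac{|s+b\bar da|^2}{1+\|b\bar d\|^2},\qquad
\sigma=\Big(\frac1{\mu+\eps\|\bar qa\|^2}-\frac1\gamma\Big)^+ .
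\end{equation}
Since $\psi=\gamma/(1+\gamma\sigma)-\mu-\eps\|\bar qa\|^2$, this choice gives $\psi\le0$ and $\psi\sigma=0$.

For $\mu$ near $\mu_0$ and small $\eps$, $\sigma$ is positive on a fixed interval. So $\langle\sigma\rangle$ decreases in $\mu$ with a slope bounded away from zero, and there is a unique $\mu=\mu_0+O(\eps)$ with $\langle\sigma\rangle=P$. Fix this $\mu$. Below, $K$ denotes constants that depend only on the channel and $P$. For two pairs $(\eps,q)$ and $(\eps',q')$, let
\[
\delta=\eps\|q-q'\|_2+|\eps-\eps'| .
\]
The functions $\gamma$ and $\eps\|\bar qa\|^2$ change by at most $K\delta$ in $\|\cdot\|_2$. By the slope bound, $|\mu-\mu'|\le K\delta$, and then $\|\sigma-\sigma'\|_2\le K\delta$. The function inside the positive part in \eqref{eq:wf} is within $K\eps$ of $1/\mu_0-1/|s|^2$ in $\calH$. Therefore $\sup|\sigma-\sigma_0|\le K\eps$, and $\|\sigma-\sigma_0\|_\calH\to0$ uniformly on $\calB$ as $\eps\to0$.

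Because $\lambda\bar d=\bar q$, formula \eqref{eq:G} expresses $g_j$ as a smooth function of $(\omega,\sigma,\eps,q)$, including at $\eps=0$. Its value there is
\begin{equation}
\frac{a_j^*b_j^*s\,\sigma}{1+|s|^2\sigma}-(1+|a_j|^2\sigma)q_j .
\end{equation}
Consequently,
\begin{equation}
g_j+|\phi_j|^2q_j=\rho_j+(\sigma-\sigma_0)\,p_j+\eps\,p_j',
\end{equation}
where $p_j,p_j'$ are smooth functions of $(\omega,\sigma,\sigma_0,\eps,q)$. Define
\[
(\calT_\eps q)_j=\calW_j(g_j+|\phi_j|^2q_j)=q_j+\calW_jg_j .
\]
By the estimates above, for small $\eps$ the map $\calT_\eps$ sends $\calB$ into itself, and $\|\calT_\eps q-\calT_{\eps'}q'\|_2\le K\delta$. It is therefore a contraction. Its fixed point $q^\eps$ is Lipschitz in $\eps$ for the norm $\|\cdot\|_2$, and equals $q^0$ at $\eps=0$. At the fixed point $\calW_jg_j=0$, that is, $[g_j]_+=0$.

The functions $\sigma$, $g_j$ and $q_j^\eps$ are bounded in $\calH$, which gives the claim about Fourier coefficients. By \eqref{eq:ff}, $P_r(\eps)/\eps^2$ is Lipschitz in $\eps$, with limit $\sum_j\langle|\phi_jq_j^0|^2\rangle=\beta^2$ at $0$. Finally, $\gamma\to|s|^2$ and $\sigma\to\sigma_0$ uniformly, so $R(\eps)\to C(P,0)$.

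\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

Call a sequence of matrices of dimensions $O(n)$ \emph{negligible} if its operator norm is bounded and its squared Frobenius norm is $o(n)$. We use the following facts from~\cite{Gray}. For a symbol with absolutely summable coefficients, the $n\times n$ Toeplitz matrix differs negligibly from the circulant matrix whose eigenvalues are samples of the symbol. Negligible differences between bounded sequences are preserved by sums, products, transposes, and bounded inverses. They do not affect limits of normalized traces, or of normalized log-determinants of uniformly positive definite matrices.

\emph{Repeating the code.} Fix a code of length $n_0$ with powers at most $P$ and $P_r$, and let $I_0$ be the mutual information between its input and output. Append $\ell$ silent instants and run $t$ independent copies in succession, for a total length $n=t(n_0+\ell)$. The long code has $I(X;Y)\ge tI_0$.

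Each copy may also be reversed in sign, by sending $-X$ and replacing each relay map $x_r(\cdot)$ with $-x_r(-\,\cdot)$. This changes neither mutual information nor energy. We apply the lemmas to each fixed sign pattern, and then average over a uniformly random pattern. After averaging, the second moments of $X$ and $X_r$ between different copies vanish. Hence $X$, $X_r$, $U$ and $V$ have second-moment matrices whose norms stay bounded as $t\to\infty$. By Cauchy--Schwarz, any bilinear form in these vectors with a negligible matrix has mean $o(n)$.

\emph{The reference code.} Since the last $\ell$ inputs are zero, we may take the blocks of $S,A,B$ to be circulant. We keep the blocks of $F$ Toeplitz. Let $D$ have Toeplitz blocks with symbols $d_j$, and let $\Sigma$ be circulant with symbol $\sigma$, where $d_j,\sigma,\mu,\lambda$ come from Lemma~\ref{lem:filters}. Then
\begin{equation}\label{eq:L0}
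L_0/n\to2R(\eps)-\mu P-\lambda P_r(\eps).
\end{equation}
The matrix $\Psi$ differs negligibly from the circulant with symbol $\psi$. Since $\psi\le0$ and $\psi\sigma=0$, the averaged trace term in Lemma~\ref{lem:expand} is at most $o(n)$. Similarly, $G_{jj}$ differs negligibly from the Toeplitz matrix $\hat G_j$ with symbol $g_j$, which is upper triangular.

\emph{Applying Lemma~\ref{lem:sim}.} In this step, all bounds on operator norms depend only on the channel and $P$. They do not depend on the code, on $n$, or on the small parameter $\eps$. We have $\|D\|=O(\eps)$, while $\lambda D$, $\Sigma$ and $\hat G_j$ are bounded. Hence $G$ and the matrices that define $e$ in \eqref{eq:e} are bounded.

Fix $j$. The $j$th block $\Pi_j$ of $\Pi$ is $I+O(\eps)$, and its other blocks are $O(\eps)$. Let $\hat A$ have $j$th block $\Pi_j^{-1}\Pi A$ and all other blocks zero. Then $\Pi\hat A=\Pi A$, and
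\begin{equation}
\hat J=S^TS-A_j^TA_j+O(\eps).
\end{equation}
The circulant matrix $S^TS-A_j^TA_j$ has eigenvalues at least $\min_\omega(|s|^2-|a_j|^2)>0$. So \eqref{eq:weak} holds for small $\eps$, and the matrices $\hat J^{-1}$, $T$ and $K_\xi^{-1}=I+\hat A\hat J^{-1}\hat A^T$ are bounded. Let $K_j=\bbE_0[\Pi UU^T\Pi^T]$, which satisfies $K_j\succeq\Pi\Pi^T\succeq\frac12I$, and put
\begin{equation}
\hat e_j=e_j-(G_{jj}-\hat G_j)K_j^{-1}\Pi U .
\end{equation}
Then $\bbE_0[\hat e_j(\Pi U)^T]=\hat G_j$. As a bounded linear function of $(X,Z_r)$, the vector $m\hat e_j$ has the form required in Lemma~\ref{lem:sim}, with bounded $M,M'$. Since $\bbE\|\tilde V\|^2=\bbE\|V\|^2$, that lemma gives
\[
2m\,\bbE[V_j^T\hat e_j]\le2\calD+K\bbE\|V\|^2
\]
for a constant $K$ that depends only on the channel and $P$.

\emph{Conclusion.} Average this inequality over $j$ and over the sign patterns. Since $e_j-\hat e_j$ is a negligible matrix times $U$,
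\begin{equation}
2\bbE[V^Te]\le2\calD+K\bbE\|V\|^2+o(n).
\end{equation}
For small $\eps$ we have $\frac12\|V\|^2\le\|\Theta V\|^2\le2\|V\|^2$. Lemma~\ref{lem:expand} now gives
\begin{equation}
L\le L_0+\Big(K+2\|B\|^2-\frac1{2\eps}\Big)\bbE\|V\|^2+o(n).
\end{equation}
The coefficient is nonpositive once $\eps$ is below a threshold that depends only on the channel and $P$. On the other hand, $L\ge2tI_0-n\mu P-n\lambda P_r$. Letting $t\to\infty$ and using \eqref{eq:L0}, we obtain
\begin{equation}
\frac{I_0}{n_0+\ell}\le R(\eps)+\frac{P_r-P_r(\eps)}{2\eps}.
\end{equation}
Fano's inequality, with $n_0\to\infty$, completes the proof.

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We may again assume that $b=1$.

(i) Write $\theta=\theta_1+\theta_2$, with independent Gaussian summands of variances $P_1$ and $P-P_1$. Within one pulse, let $X_r$ be any linear function of $(\theta_1,\theta_2,Z_r)$ with energy at most $P_r$. The covariance of $Y$ is
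\[
I+Pss^T+s\,\bbE[\theta X_r]^T+\bbE[\theta X_r]\,s^T+O(P_r),
\]
and its conditional covariance given $(\theta_1,\theta_2)$ is $I+O(P_r)$. Expanding the log-determinants gives
\begin{equation}\label{eq:firstorder}
I(\theta_1,\theta_2;Y)=\frac12\ln(1+P)+\frac{\bbE[\theta\,s^TX_r]}{1+P}+O(P_r),
\end{equation}
uniformly over such $X_r$. A rank-1 linear code has $P_1=P$, and by Cauchy--Schwarz
\[
\bbE[\theta s^TX_r]=\sum_is_i\bbE\big[\bbE[\theta|Y_r^{i-1}]X_{ri}\big]\le\eta\sqrt{P_r}.
\]

Now choose $P/a^2<P_1<P$. Let $X_{ri}=c\,s_i\bbE[\theta|\theta_2,Y_r^{i-1}]$, with $c>0$ chosen to make the energy $P_r$. Then $\bbE[\theta s^TX_r]=\eta_1\sqrt{P_r}$, where
\begin{equation}
\eta_1^2=\sum_is_i^2\Big(P-\frac{P_1}{1+a^2P_1\sum_{j<i}s_j^2}\Big)>\eta^2 .
\end{equation}
Regard this linear operation as part of a memoryless relay channel, with transmitter input $\theta$ and relay input $\theta_2$. On that channel, decode-forward~\cite{CEG} achieves
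\[
\min\{I(\theta;Y_r|\theta_2),\,I(\theta,\theta_2;Y)\}.
\]
The first term is $\frac12\ln(1+a^2P_1)>\frac12\ln(1+P)$, so the second is the smaller for small $P_r$. By \eqref{eq:firstorder}, it exceeds the right side of \eqref{eq:cap1} for all sufficiently small $P_r>0$.

(ii) With $v=D^Tz$, the identities $\gamma=\|z\|^2+\|v\|^2=s^Tz+as^Tv$ hold for every $D\in\calL^k$. They give
\[
\gamma=1+a^2-\|z-s\|^2-\|v-as\|^2 .
\]
Since $v_k=0$, it follows that $\gamma\le1+a^2-a^2s_k^2$. On the other hand, if the relay transmits along $s$ and both receivers project onto $s$, the pulse model becomes the memoryless Gaussian relay channel. There, compress-forward~\cite{CEG,EMZ} achieves rates tending to $\frac12\ln(1+(1+a^2)P)$ as $P_r\to\infty$. This proves (ii).

\end{document}
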